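# Warm-Start Fine-Tuning: From Performance Dip to Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fine-tuning often makes a pretrained policy worse before it makes it better. The analysis of Warm-Start Actor-Critic by Wang, Lin and Zhang (2023) traces such failures to bias in the updates and recommends reducing it. We ask how far any algorithm can go in this direction. Consider a tabular MDP with $S$ states, $A$ actions and horizon $H$, and a warm-start policy with single-policy concentrability $C$. If the expected return may never fall more than $\delta$ below that of the warm start, we show that finding an $\epsilon$-optimal policy takes

$$\widetilde\Theta\Big(\frac{H^3S}{\epsilon^2}\,\min\Big\{C,\;A\Big(1+\frac{\epsilon}{\delta}\Big)\Big\}\Big)$$

episodes in the worst case. Up to logarithms, fine-tuning without a dip is therefore no faster than offline learning from data collected by the warm start. Any faster algorithm must, on some instance, lose $\widetilde\Omega(H^3SA/\epsilon)$ return relative to the warm start, which is the regret of learning from scratch. The obstacle is deciding whether the warm start can be improved at all. It disappears when an improvement is known to exist, and it is smaller by a factor of $S$ in contextual bandits.

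## 1. Introduction

Warm-Start reinforcement learning (RL) initializes online learning with a policy trained offline. One hopes to keep the return of this policy while exploring for a better one. In practice the learning curve often drops first, and many methods aim to suppress the drop (Nair et al., 2020; Lee et al., 2022; Nakamoto et al., 2023). Zhou et al. (2025) suggest that some of it may be unavoidable.

Wang et al. (2023) study Warm-Start Actor-Critic (A-C) as a perturbed Newton method. Their Corollary 4.4 bounds the expected sub-optimality gap by a superlinear term plus a bias term. The bias term does not vanish as the warm start improves, so the bound allows a good warm start to deteriorate. A natural improvement would be an algorithm whose bias never outweighs its progress. This leads to the question:

> *How fast can online learning be if its expected return must stay at the level of the warm-start policy?*

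We answer it in two steps.

**(1) We characterize the cost of detecting an improvement.** We construct MDPs in which one early action leads into a large unknown region. Deciding whether that action is worth taking requires $\widetilde\Omega(H^3S\min\{A,C\}/\epsilon^2)$ visits to the region, however the learner behaves inside it.

**(2) We determine the impact of the dip on sample complexity.** If the region is not worth entering, every visit beyond those the warm start would make loses return. This gives a lower bound for all algorithms, tight in $S,A,H,C,\epsilon$ and $\delta$ up to logarithms. We also give faster algorithms in two settings where detection is cheap.

*Table 1. Lower bounds for learning with a given baseline policy.*

| Paper | Limits the loss against the baseline | Dependence on the baseline's coverage |
|---|---|---|
| Xie et al. (2021) | no | single-policy concentrability |
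| Wu et al. (2016); Yang et al. (2022) | yes | none |
| Müller et al. (2025) | yes | smallest action probability |
| **This work** | yes | single-policy concentrability |

**Related Work. (Warm-Start RL)** Without any constraint on the dip, Xie et al. (2021) prove the lower bound $\Omega(H^3S\min\{C,A\}/\epsilon^2)$. It is matched by the better of offline learning (Li et al., 2024) and online learning (Zhang et al., 2024). Li and Zhang (2026) show that an accurate pretrained Q-function need not reduce the worst-case online cost. These lower bounds never exceed the cost of a cold start. Ours exceeds it by a factor of up to $C/A$, which is unbounded.

**(Conservative exploration)** Wu et al. (2016), Garcelon et al. (2020) and Yang et al. (2022) limit the loss against a baseline. Lattimore (2015) studies a related trade-off for a favored arm. Our $1/\delta$ term, and the device of placing a safe option beside a hard instance, have counterparts in this line of work. Those bounds do not account for the exploration that a stochastic baseline provides for free. The closest result that does is by Müller et al. (2025), for adversarial bandits and games. They show that constant regret against a fully supported comparator has a price governed by its smallest probability. Our new contribution is the term $H^3SC/\epsilon^2$. Proposition 4.3 shows that it cannot be obtained by placing bandit problems side by side.

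**(Techniques)** Hiding a non-smooth functional behind matched moments goes back to Lepski et al. (1999). Our treatment of adaptive sampling uses the product argument behind XOR lemmas for decision trees (Shaltiel, 2003; Drucker, 2012). Paying for geometrically growing exploration with earlier gains is an idea from incentivized exploration (Sellke and Slivkins, 2021).

## 2. Background

**Markov Decision Processes.** An MDP has $S$ states, $A$ actions, horizon $H$, an initial distribution $\rho$, known rewards in $[0,1]$, and unknown transitions that may depend on the step. Let $J(\pi)$ be the expected return of $\pi$, and write $J^*=\max_\pi J(\pi)$. Let $d_h^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$.

**Warm Starts.** The learner is given a Markov policy $\pi_0$, with return $J_0=J(\pi_0)$. The class $\mathcal M(C)$ consists of the pairs (MDP, $\pi_0$) in which some deterministic optimal policy $\pi^*$ satisfies $d_h^{\pi^*}(s,a)\le C\,d_h^{\pi_0}(s,a)$ for all $h,s,a$.

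**Learners.** A learner plays policies $\pi_1,\dots,\pi_T$ for one episode each and outputs $\hat\pi$. It may be adaptive and randomized. We measure

$$\text{gap}=J^*-\mathbf EJ(\hat\pi),\qquad \text{dip}=\max_{t\le T}\big(J_0-\mathbf EJ(\pi_t)\big),\qquad \text{net loss}=\sum_{t=1}^T\big(J_0-\mathbf EJ(\pi_t)\big).$$

Let $T^*(\epsilon,\delta)$ be the least $T$ for which some learner has gap at most $\epsilon$ and dip at most $\delta$ throughout $\mathcal M(C)$. We read $\epsilon/0$ as $\infty$. A tilde hides factors polylogarithmic in $S,A,H,C$ and $1/\epsilon$.

### 2.1 The Dip as Bias in Newton's Method

Let $\pi^+$ be the exact policy iteration (Newton) update of $\pi$. An A-C update from $\pi$ to $\pi'$ satisfies

$$J(\pi')-J(\pi)=\big[J(\pi^+)-J(\pi)\big]+\big[J(\pi')-J(\pi^+)\big].$$

The first bracket is the Newton gain, which is nonnegative. The expectation of the second is the bias of Wang et al. (2023), averaged over the initial state. An on-policy A-C method thus has dip at most $\delta$ exactly when its accumulated bias never outweighs its accumulated expected gain by more than $\delta$. Unbiased updates have no dip, and having no dip is a much weaker requirement than being unbiased.

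### 2.2 An Illustrative Example

The following informal example motivates the construction. A safe arm has mean $1/2$, and a risky arm has mean $1/2\pm10\epsilon$. The warm start pulls the risky arm with probability $1/C$. When that arm is the worse one, a net loss of $B$ pays for only $T/C+B/(10\epsilon)$ pulls of it. Finding the sign takes about $\epsilon^{-2}$ pulls, so $B=0$ forces $T\gtrsim C/\epsilon^2$.

Taking $S$ copies does not multiply this bound by $S$. The learner can draw one arm from $\pi_0$ in each copy and keep pulling it. This has no dip, yet it reveals the risky arm in a $1/C$ fraction of the copies. The gains found there pay for exploring further copies. A hard instance must therefore prevent the learner from concentrating its samples, and must make partial knowledge worthless.

## 3. Characterization of the Cost of Detection

**The Hard Family.** Assume

$$H\ge6,\qquad A\ge2,\qquad C\ge16,\qquad S\ge c_1\log H,\tag{1}$$

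where $c_1$ is a sufficiently large universal constant. Let $m$ be the least multiple of $4$ with $2^m\ge8SH$, and set

$$D=\lfloor H/4\rfloor,\qquad I=\Big\lfloor\frac{S-6}{m+1}\Big\rfloor,\qquad k=\min\{A,\lfloor C/8\rfloor\},\qquad p=\frac{4k}{C}\le\frac12 .$$

Let $\theta=\mathbf E\max\{X/m,1/2\}$ for $X\sim\mathrm{Bin}(m,1/2)$. Fix $0<\Delta\le1/(2\sqrt m)$.

There are a start state, a waiting state, and two absorbing states, *win* and *lose*. There are also $I$ hubs, each with $m$ leaves. The only reward is $1$ in *win* during the last $D$ steps. Below, "wins with probability $x$" means moving to *win* with probability $x$ and to *lose* otherwise.

1. At the start state, action 2 (*enter*) leads to the waiting state. Every other action (*skip*) wins with probability $\frac12+\theta\Delta$.
2. At step $h=2,\dots,D+1$, the waiting state moves to a uniformly random hub with probability $1/(D+2-h)$, whatever the action. Otherwise it stays put. The arrival time is thus uniform on $\{3,\dots,D+2\}$. A pair (hub, arrival time) is called a *group*.
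3. At a hub, action 2 (*go*) leads to a uniformly random leaf of that hub. Every other action (*quit*) wins with probability $\frac12+\frac\Delta2$. A pair (leaf, arrival time) is called a *cell*, so each group has $m$ cells.
4. Each cell $z$ has a hidden bit $b_z\in\{0,1\}$ and a hidden action $a_z\in\{1,\dots,k\}$. Action $a$ wins with probability $\frac12+\Delta b_z\mathbf 1\{a=a_z\}$.

Unreachable state-step pairs lead to *lose*. Every trajectory is absorbed by step $D+4\le H-D$, so $J(\pi)$ is $D$ times the probability of winning. There are $G=ID$ groups and $N=Gm$ cells. By (1), $Im\ge S/4$ and $D\ge H/8$, so $SH/32\le N\le SH$.

The warm start enters with probability $p$, goes with probability $1/2$ at each hub, and is uniform on $\{1,\dots,k\}$ at each leaf. In all other cases it takes action 1.

### 3.1 Separation of the Optimal Values

Let $\bar b_g$ be the average of the bits in group $g$. The best policy that enters wins with probability $\frac12+\Phi\Delta$, where

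$$\Phi=\frac1G\sum_g\max\{\bar b_g,\tfrac12\}.$$

Entering is therefore worthwhile exactly when $\Phi>\theta$.

We use two priors. Under $\mathbf P_{\rm even}$, the bits of each group are uniform subject to having an even sum. Under $\mathbf P_{\rm odd}$, they are uniform subject to having an odd sum. In both, the groups are independent and the hidden actions are independent and uniform. Put

$$\eta=\frac1{m2^m}\binom{m-2}{m/2-1}.$$

Call an instance *low* if $\Phi\le\theta-\eta/2$ and *high* if $\Phi\ge\theta+\eta/2$.

**Proposition 3.1 (Separation).** *Every instance belongs to $\mathcal M(C)$. Moreover $\eta\ge m^{-3/2}/6$, $\mathbf P_{\rm even}(\text{low})\ge0.99$, and $\mathbf P_{\rm odd}(\text{high})\ge0.99$.*

The parities thus determine the best first action, with a margin only polylogarithmically smaller than $\Delta$. The proof is in Appendix A.

### 3.2 Indistinguishability under Adaptive Exploration

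**Proposition 3.2 (Cost of Detection).** *Let $n=Nk/(96\Delta^2)$. Fix a learner and an event $F$ determined by its observations and internal randomness. If the learner enters at most $n$ times on $F$, then*

$$|\mathbf P_{\rm even}(F)-\mathbf P_{\rm odd}(F)|\le1/4 .$$

The cell is drawn by chance after the learner enters, so every cell receives few samples. The learner may still obtain a constant advantage in guessing each bit. Its advantage in guessing a parity, however, is exponentially small in $m$. The proof is in Appendix B.

## 4. The Impact of the Dip on Warm-Start Learning

### 4.1 Upper Bounds on the Sample Complexity

**Case 1: General MDPs.** The learner can collect all its data with $\pi_0$. Alternatively, it can run a cold-start algorithm at a random time, which spreads out the expected loss. Known guarantees then give the following.

**Proposition 4.1.** *For $0<\epsilon\le H$ and $\delta\ge0$,*

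$$T^*(\epsilon,\delta)=\widetilde O\Big(\frac{H^3S}{\epsilon^2}\min\Big\{C,\;A\Big(1+\frac\epsilon\delta\Big)\Big\}\Big).$$

**Case 2: An Improvement Is Known to Exist.** Here the dependence on $\delta$ becomes logarithmic, and no coverage is needed.

**Proposition 4.2.** *For every $\delta>0$, there is a learner using $\widetilde O(H^3SA/\epsilon^2)\cdot\log(2+\epsilon/\delta)$ episodes that has gap at most $\epsilon$ and dip at most $\delta$ on every instance with $J^*-J_0\ge5\epsilon$.*

**Case 3: Contextual Bandits.** Now each episode consists of a context drawn from a known distribution $\rho$, one action, and a random reward in $[0,1]$ with unknown law.

**Proposition 4.3.** *For $\epsilon,\delta\in(0,1)$, there is a learner using $\widetilde O\big((C+SA)/\epsilon^2\big)\cdot\operatorname{polylog}(2/\delta)$ episodes that has gap at most $\epsilon$ and dip at most $\delta$ on every contextual bandit with concentrability at most $C$.*

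The offline rate in this case is $SC/\epsilon^2$. With a negligible dip, online learning beats it by a factor of about $\min\{S,C/A\}$. The proofs are in Appendices C and D.

### 4.2 Lower Bound on the Sample Complexity

Our main result shows that no such speed-up is available in general MDPs.

**Theorem 4.4.** *There is a universal constant $c>0$ with the following property. Assume (1), put $\ell=\log(SH)$, and let $0<\epsilon\le cH/\ell^2$ and $B\ge0$. Suppose that a $T$-episode learner has gap at most $\epsilon$ and net loss at most $B$ throughout $\mathcal M(C)$. Then either*

$$T\ge\frac{c\,H^3SC}{\epsilon^2\ell^{9/2}},\tag{2}$$

*or both*

$$T\ge\frac{c\,H^3SA}{\epsilon^2\ell^{3}}\qquad\text{and}\qquad B\ge\frac{c\,H^3SA}{\epsilon\,\ell^{3}}.\tag{3}$$

**Corollary 4.5.** *Under the same conditions, for every $\delta\ge0$,*

$$T^*(\epsilon,\delta)=\widetilde\Theta\Big(\frac{H^3S}{\epsilon^2}\min\Big\{C,\;A\Big(1+\frac\epsilon\delta\Big)\Big\}\Big).$$

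The proofs are in Appendix E.

**A Threshold in the Net Loss.** A cold start reaches accuracy $\epsilon$ with total regret $\widetilde O(H^3SA/\epsilon)$. Up to logarithms, Theorem 4.4 says that a smaller loss allowance gives no improvement over the offline rate. In terms of depth, acceleration begins only when $\delta$ exceeds about $\epsilon A/C$.

**Implication for Reducing the Bias.** The hard instances are easy for Newton's method. Exact policy iteration solves them in three monotone steps, correcting the leaves, the hubs and the start state in turn. In the proof, every policy is within $O(\epsilon\ell^{3/2})$ of optimal at every reachable state. The loss is incurred on instances where $J^*-J_0=O(\epsilon\ell^{3/2}A/C)$. Hence no choice of rollout length, batch size, critic or actor update can both remove the dip and beat the offline rate by more than logarithms.

Even the exact critic of the warm start does not remove the dependence on coverage.

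**Proposition 4.6.** *If the learner is also given $Q^{\pi_0}$ exactly, Theorem 4.4 holds with (2) replaced by $T\ge cH^2SC/(\epsilon\ell^3)$.*

The proof is in Appendix F.

*Remark.* The lower bounds carry over to the discounted setting of Wang et al. (2023), with episodes read as rollouts from the initial state. Take $H=6$, treat state-step pairs as states, and append an absorbing state with zero reward. All reward arrives at step 6, so discounting multiplies every return by $\gamma^5$.

*Remark.* A learner that guarantees $J(\pi_t)\ge J_0-\delta$ with probability $1-\zeta$ has dip at most $\delta+\zeta H$. The lower bounds therefore also apply to high-probability safety guarantees. The upper bounds control only the expected learning curve.

## 5. Conclusion

We determined, up to logarithms, how many episodes warm-start fine-tuning needs for each allowed depth of the dip. Without a dip, the answer is the offline rate. Going faster requires risking the regret of a cold start, because detecting an improvement can be as hard as finding one. We have not optimized the logarithmic factors, and we do not know whether Proposition 4.6 is tight.

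# Appendix

## A. Proof of Proposition 3.1

**Coverage.** Some deterministic optimal policy uses only actions in the support of $\pi_0$. Along any of its trajectories, $\pi_0$ makes the same choices with probability at least

$$\min\Big\{1-p,\ \frac{p}{2k}\Big\}=\frac2C .$$

Summing over trajectories gives $d_h^{\pi^*}\le(C/2)\,d_h^{\pi_0}$.

**Means.** Let $X\sim\mathrm{Bin}(m,1/2)$ and $r=m/2$. Put $f(X)=\max\{X/m,1/2\}=\frac12+(X-r)_+/m$. Each parity has probability $1/2$, so

$$\mathbf E[f(X)\mid(-1)^X=\pm1]=\theta\pm\mathbf E[(-1)^Xf(X)].$$

Applying the identity $\sum_{j\ge i}(-1)^j\binom Mj=(-1)^i\binom{M-1}{i-1}$ twice gives

$$\sum_{j>r}(-1)^j(j-r)\binom mj=\sum_{i>r}(-1)^i\binom{m-1}{i-1}=(-1)^{r+1}\binom{m-2}{r-1}.$$

Since $r$ is even, $\mathbf E[(-1)^Xf(X)]=-\eta$. Hence $\Phi$ has mean $\theta-\eta$ under $\mathbf P_{\rm even}$ and mean $\theta+\eta$ under $\mathbf P_{\rm odd}$. The inequality $\binom{2j}{j}\ge4^j/(2\sqrt j)$ gives $\eta\ge m^{-3/2}/(4\sqrt2)\ge m^{-3/2}/6$.

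**Concentration.** Under either prior the bits are pairwise independent, so $\operatorname{Var}(\bar b_g)=1/(4m)$. Taking the maximum with $1/2$ does not increase the variance. By Chebyshev's inequality,

$$\mathbf P\big(|\Phi-\mathbf E\Phi|>\eta/2\big)\le\frac1{mG\eta^2}\le\frac{36m^2}{G}.$$

Since $G\ge SH/(32m)$ and $m=O(\log SH)$, this is at most $0.01$ when $c_1$ is large enough. ∎

## B. Proof of Proposition 3.2

Let $n_0=\lfloor k/(8\Delta^2)\rfloor$. Since $k\ge2$ and $\Delta^2\le1/(4m)$, we have $n_0\ge m$ and $n_0\ge k/(16\Delta^2)=6n/N$.

A *prober* is an algorithm that adaptively queries pairs (cell, action), sees an independent win or loss for each query, and queries each cell at most $n_0$ times. We first show that probers cannot distinguish the priors, and then simulate the learner by a prober. In Steps 1–3 we may condition on the prober's internal randomness.

**Step 1. One cell.** Let $(b,a_*)$ be uniform on $\{0,1\}\times\{1,\dots,k\}$. Fix any strategy making $n_0$ queries. Let $P_0$ be the law of its transcript when $b=0$, and let $P_a$ be the law when $b=1$ and $a_*=a$.

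Since $\Delta\le1/4$, the divergence $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))$ is at most $4\Delta^2$. Convexity and the chain rule give

$$\mathrm{KL}\Big(P_0\,\Big\|\,\frac1k\sum_aP_a\Big)\le\frac{4\Delta^2}{k}\sum_{a\le k}\mathbf E_0[\text{number of queries of }a]\le\frac{4\Delta^2n_0}{k}\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For a history $y$ of queries and outcomes at the cell, put $\beta(y)=\mathbf E[(-1)^b\mid y]$. The total variation distance equals $\mathbf E|\beta(y)|$ at the final history. Thus $\mathbf E|\beta(y)|\le1/2$ for every strategy.

Define $W(y)=|\beta(y)|$ for histories of length $n_0$. For shorter histories, define recursively

$$W(y)=\max_a\mathbf E\big[W(y,a,\text{outcome})\mid y,a\big].$$

Then $W(\varnothing)\le1/2$. Since $\beta$ is a martingale, Jensen's inequality gives $W(y)\ge|\beta(y)|$ for all $y$.

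**Step 2. One group.** Consider a prober acting on one group, and give its $m$ cells independent uniform parameters. The likelihood of a transcript is a product of one factor per cell. The posterior is therefore a product, and the factor for cell $z$ depends only on its own history $y_z$.

The even and odd priors arise by conditioning on the two equally likely values of $(-1)^{\sum_z b_z}$. So the total variation distance between the two transcript laws is

$$\mathbf E\Big|\mathbf E\big[(-1)^{\sum_zb_z}\mid\text{transcript}\big]\Big|=\mathbf E\prod_z|\beta(y_z)|\le\mathbf E\prod_zW(y_z).$$

A query to $z$ changes only the factor $W(y_z)$. Given the whole past, the law of its outcome depends only on $y_z$ and the action. By the definition of $W$, the product is a supermartingale. The number of queries is bounded, so the distance is at most $W(\varnothing)^m\le2^{-m}$.

**Step 3. All groups.** Change the groups from even to odd one at a time. For each change, the other groups are independent of the one being changed and can be simulated with internal randomness. By Step 2 and the triangle inequality, the transcript laws under $\mathbf P_{\rm even}$ and $\mathbf P_{\rm odd}$ are within $G2^{-m}$.

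**Step 4. Simulating the learner.** Draw $\lfloor n\rfloor$ independent uniform cells in advance, hidden from the learner. On its $j$th entry, the $j$th cell determines the arrival time, the hub, and the leaf reached if it chooses to go. The outcome at the leaf is obtained by one query. All other transitions have known laws and are simulated directly.

Stop and reject if the learner enters more than $n$ times, or if a cell would be queried more than $n_0$ times. Otherwise accept exactly when $F$ occurs. This defines a prober.

On $F$, the simulation stops early only if some cell was drawn more than $n_0$ times. Each count is binomial with mean at most $n_0/6$. By the Chernoff bound, it exceeds $n_0$ with probability at most $2^{-n_0}\le2^{-m}$. Under either prior, the acceptance probability therefore lies in $[\mathbf P(F)-N2^{-m},\mathbf P(F)]$. Step 3 gives

$$|\mathbf P_{\rm even}(F)-\mathbf P_{\rm odd}(F)|\le(G+N)2^{-m}\le2SH\,2^{-m}\le\tfrac14 .\qquad∎$$

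## C. Proofs of Propositions 4.1 and 4.2

We use two published results.

* **Online** (Zhang et al., 2024, Theorem 1). For every $K\ge1$ and $\zeta\in(0,1)$, some algorithm has regret $O\big(\sqrt{H^3SAK\log^5(SAHK/\zeta)}\big)$ over $K$ episodes with probability $1-\zeta$.
* **Offline** (Li et al., 2024, finite-horizon case). Let $\epsilon\in(0,H]$. Given independent trajectories of a policy with single-policy concentrability at most $C$, some algorithm returns an $\epsilon$-optimal policy with probability $1-\zeta$. It needs $O(H^3SC/\epsilon^2)$ trajectories, up to a factor logarithmic in the parameters and $1/\zeta$.

By the first result with $\zeta=\epsilon/(2H)$, there is $K=\widetilde O(H^3SA/\epsilon^2)$ for which the online algorithm plays policies $\pi^1,\dots,\pi^K$ satisfying

$$\sum_{i=1}^K\big(J^*-\mathbf EJ(\pi^i)\big)\le K\epsilon.\tag{4}$$

Call these $K$ episodes a *run*. Its output is a uniformly chosen $\pi^i$, which has gap at most $\epsilon$.

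**Proposition 4.1.** Playing $\pi_0$ has no dip. The offline result, with accuracy $\epsilon/2$ and $\zeta=\epsilon/(2H)$, then gives the first term in the minimum.

For the second term, let $\delta>0$ and $R=\lceil K\epsilon/\delta\rceil$. Use $K+R$ episodes. Begin a run at an episode uniform on $\{1,\dots,R\}$, and play $\pi_0$ outside the run. A given episode is the $i$th of the run with probability at most $1/R$. Since $J_0\le J^*$, (4) bounds the dip by $K\epsilon/R\le\delta$. ∎

**Proposition 4.2.** Let $R=\lceil\log_2(4+4\epsilon/\delta)\rceil$, and use $R+1$ blocks of $K$ episodes. Choose $j_0\in\{1,\dots,R\}$ with $\mathbf P(j_0\le j)=2^{j-R}$. Begin a run at a uniform episode of block $j_0$. Play $\pi_0$ before the run and its output afterwards. That output has expected return at least $J^*-\epsilon\ge J_0+4\epsilon$.

Fix an episode in block $j$. Each starting time up to that episode has probability at most $2^{j-R}/K$. By (4), runs in progress contribute at most $2^{j-R}\epsilon$ to the dip. Finished runs contribute a gain.

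For $j\le2$, the dip is therefore at most $2^{2-R}\epsilon\le\delta$. For $j\ge3$, the run has finished with probability at least $2^{j-2-R}$. The resulting gain is at least $2^{j-R}\epsilon$, which cancels the loss. ∎

## D. Proof of Proposition 4.3

We obtain gap $2\epsilon$, which suffices after rescaling. Let $L=c_2\log(2SAC/(\epsilon\delta))$ for a large constant $c_2$. Let $\mu^*_s$ and $\mu^0_s$ be the mean rewards of the best action and of $\pi_0$ at context $s$. Put $x_s=\rho_s(\mu^*_s-\mu^0_s)$, so that $J^*-J_0=\sum_sx_s$. Define

$$\xi_u=\frac{\epsilon}{uL},\qquad n_u=\Big\lceil\frac{2^{10}uL^3}{\epsilon^2}\Big\rceil,\qquad\epsilon_0=\frac{\epsilon}{32L^2}.$$

Confidence intervals based on $j$ samples have radius $\sqrt{L/j}$. Running UCB separately in every context for $K\ge SA$ episodes has expected regret $O(\sqrt{SAKL})$. Choose $K=O(SAL^5/\epsilon^2)$ with $K\ge An_S$ so that this regret is at most $K\epsilon_0$.

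**The learner.** It works in stretches of episodes. In each stretch it forms fresh intervals, updated after every sample.

1. Play $\pi_0$ for $n_S$ episodes. Let $U_s$ be the resulting upper confidence bound for $\mu_s^0$.
2. For each $u\in\{1,2,4,\dots\}$ with $u\le S$, repeat the following $\lceil2LC/u\rceil$ times. Draw one action from $\pi_0(\cdot\mid s)$ independently for every $s$, and play this deterministic policy for $n_u$ episodes.
3. Run $\lceil\log_2S\rceil+1$ rounds of $2K$ episodes, as follows.

At the start of a round, let $\lambda_s$ be the positive part of the largest lower confidence bound seen so far for an action at $s$, minus $U_s$. The *incumbent* policy plays the corresponding action if $\lambda_s>0$, and follows $\pi_0$ otherwise. Its certified gain is $\Lambda=\sum_s\rho_s\lambda_s$, which never decreases.

Activate each context independently with probability $q=\min\{1,\Lambda/\epsilon_0\}$. Starting at an episode uniform among the first $K$ of the round, run fresh copies of UCB on the active contexts for a stretch of $K$ episodes. Use the incumbent in all other cases. The output is a uniformly chosen policy from the last such stretch.

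The number of episodes is $O((C+SA)L^6/\epsilon^2)$. Each confidence interval and each probabilistic estimate below fails with probability at most $2e^{-L}$. Their number is polynomial in the parameters and $L$. For large $c_2$, the total failure probability is thus at most $\min\{\epsilon,\delta\}$.

**The dip.** In the first two stages the expected return is exactly $J_0$. In the third, condition on the history at the start of a round, and suppose that all intervals so far are valid.

At context $s$, both the incumbent and the best action gain at least $\lambda_s$ over $\pi_0$. The return in any episode is therefore at least $J_0+\Lambda$ minus the current UCB regret on the active contexts. The total expected UCB regret is at most $qK\epsilon_0$. The random start makes its expectation in any one episode at most $q\epsilon_0\le\Lambda$.

The conditional expected return is thus at least $J_0$, and the same holds for the output. Including the failure event, the dip is at most $\delta$. If $J^*-J_0\le\epsilon$, the gap is at most $2\epsilon$.

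**The gap when $J^*-J_0>\epsilon$.** Sort the $x_s$ in decreasing order. Then $\sum_sx_s\le\sum_uu\,x_{(u)}$, where $u$ ranges over powers of two up to $S$. Some such $u$ therefore has $x_{(u)}\ge\xi_u$. Fix it, and call $s$ *useful* if $x_s\ge\xi_u$ and $\rho_s\le2/u$. Fewer than $u/2$ contexts have $\rho_s>2/u$, so at least $u/2$ contexts are useful.

A useful $s$ has $\rho_sn_u\ge\xi_un_u\ge2^{10}L^2$. By the Chernoff bound, it appears at least half its expected number of times in every stretch of length at least $n_u$. Call an interval at $s$ *narrow* if it uses at least $\rho_sn_u/4$ samples. Its radius $w$ then satisfies

$$\rho_sw\le\sqrt{4L\rho_s/n_u}\le\xi_u/8 .$$

The interval defining $U_s$ is narrow. Consequently, once some action at $s$ has a narrow interval with upper end at least $\mu_s^*$, we have

$$\rho_s\lambda_s\ge x_s-4\xi_u/8\ge\xi_u/2.\tag{5}$$

Consider the stretches of length $n_u$ in Stage 2. By coverage, each useful context draws an optimal action with probability at least $1/C$. The probability that this never happens is at most $(1-1/C)^{LC}\le e^{-L}$. So (5) holds for at least one context. Stage 3 thus begins with $\Lambda\ge\xi_u/2$ and $q\ge\min\{1,16L/u\}$.

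Now consider a round with $q<1$. In expectation at least $qu/2\ge8L$ useful contexts are active, so by the Chernoff bound at least $qu/4$ are. At each of them, some action is played at least $\rho_sK/(2A)\ge\rho_sn_u/2$ times. Just before its last play, its interval is narrow. By the UCB rule, its upper end is at least $\mu_s^*$. By (5), the certified gain after the round is at least

$$\frac{qu}4\cdot\frac{\xi_u}2=\frac{\Lambda}{\epsilon_0}\cdot\frac{\epsilon}{8L}=4L\Lambda\ge2\Lambda .$$

Hence $q$ at least doubles until it equals $1$, and it equals $1$ in the last round. The output then has conditional gap at most $\epsilon_0$. Including the failure event, the gap is at most $2\epsilon$. ∎

## E. Proofs of Theorem 4.4 and Corollary 4.5

Use the family of Section 3 with $\Delta=20\epsilon/(D\eta)$. By Proposition 3.1, $\Delta\le960\,m^{3/2}\epsilon/H$. Since $m=\Theta(\ell)$, the requirement $\Delta\le1/(2\sqrt m)$ holds when $c$ is small enough. The number $n$ in Proposition 3.2 satisfies

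$$n\ge c_3\,\frac{H^3Sk}{\epsilon^2m^3}\tag{6}$$

for a universal $c_3>0$.

On a low instance, skipping is optimal. Entering loses at least $D\Delta\eta/2=10\epsilon$, whatever is done afterwards. On a high instance, skipping loses at least $10\epsilon$.

**The net loss limits the entries.** Let $Z$ be the number of episodes in which the learner enters, and fix a low instance. Every policy wins with probability in $[\frac12,\frac12+\Delta]$, so $J^*-J_0\le pD\Delta$. Hence

$$B\ge\sum_{t=1}^T\big(J^*-\mathbf EJ(\pi_t)\big)-T(J^*-J_0)\ge10\epsilon\,\mathbf EZ-TpD\Delta .$$

Since also $Z\le T$, we obtain

$$\mathbf EZ\le\bar n:=\min\Big\{T,\ \frac{B}{10\epsilon}+\frac{2pT}{\eta}\Big\}.\tag{7}$$

**The output is a test.** Draw one action from $\hat\pi$ at the start state. Let $F$ be the event that this action skips and $Z\le n$. Because the gap is at most $\epsilon$, the drawn action is wrong with probability at most $0.1$ on every low or high instance. Proposition 3.1 and Markov's inequality give

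$$\mathbf P_{\rm even}(F)\ge1-0.01-0.1-\bar n/n,\qquad\mathbf P_{\rm odd}(F)\le0.01+0.1 .$$

By Proposition 3.2, these probabilities differ by at most $1/4$. Thus $\bar n\ge n/2$. Substituting $p=4k/C$ and $\eta\ge m^{-3/2}/6$ into (7), we find

$$T\ge\frac n2\qquad\text{and}\qquad\frac{B}{10\epsilon}+\frac{48\,k\,m^{3/2}\,T}{C}\ge\frac n2.\tag{8}$$

If $k<A$, then $k=\lfloor C/8\rfloor\ge C/16$. The first inequality in (8), together with (6), then gives (2).

If $k=A$, that inequality gives the first half of (3). One of the two terms in the second inequality is at least $n/4$. If it is the first term, we obtain the second half of (3). If it is the second term, we obtain (2). This proves the theorem.

A learner with dip at most $\delta$ has net loss at most $B=\delta T$. If $\delta=0$, then (3) is impossible and (2) holds. If $\delta>0$, then (3) implies

$$T\ge\frac{c\,H^3SA}{\epsilon^2\ell^3}\max\Big\{1,\frac\epsilon\delta\Big\}.$$

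Together with (2) and Proposition 4.1, this proves the corollary. ∎

## F. Proof of Proposition 4.6

The family of Section 3 leaves at least two states unused. Call them $y_+$ and $y_-$. Redirect every transition from a hub or a leaf into *win* to $y_+$, and every such transition into *lose* to $y_-$.

At $y_+$, action 1 wins and all other actions lose. The warm start plays actions 1 and 2 there with equal probability. At $y_-$, every action wins with probability $1/2$, and the warm start plays action 1. Finally, let skipping win with probability $\frac34+\frac{\theta\Delta}2$.

Absorption now occurs by step $D+5\le H-D+1$, so returns are still $D$ times the probability of winning. The coverage bound $C/2$ of Appendix A at most doubles, so the instances lie in $\mathcal M(C)$. Under $\pi_0$, both $y_+$ and $y_-$ win with probability $1/2$. Hence $Q^{\pi_0}$ is the same in every instance and carries no information. The new transitions have known laws, so Proposition 3.2 is unchanged.

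The best policy that enters wins with probability $\frac34+\frac{\Phi\Delta}2$. Taking $\Delta=40\epsilon/(D\eta)$ restores the margin $10\epsilon$, and (6) holds with a smaller constant. On a low instance we now use $J^*-J_0\le pD$. The argument of Appendix E gives

$$T\ge\frac n2\qquad\text{and}\qquad\frac{B+pDT}{10\epsilon}\ge\frac n2 .$$

If $k<A$, the first inequality and $\epsilon\le H$ give the claimed bound on $T$. If $k=A$, then either $B\ge5\epsilon n/2$, which yields (3), or $pDT\ge5\epsilon n/2$. In the latter case, $pD\le kH/C$ and (6) give $T\ge cH^2SC/(\epsilon\ell^3)$. ∎
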